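# A Sharp Series Test for the Residuals of the Hybrid-Extragradient Scheme with Constant Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Wu, and Fan proved strong convergence of a hybrid-extragradient scheme to a common solution of $M$ equilibrium problems, a monotone Lipschitz variational inequality, and a nonexpansive fixed point problem. We determine how slowly the largest of the residuals of these problems can decay. Suppose that the extragradient step and the resolvent parameters are constant and that the averaging weights are bounded away from $1$. Then a nonincreasing sequence $\eta_n\ge0$ is a lower bound for the residuals of some solvable problem in $\ell^2$ if and only if $\sum\eta_n^2/\sqrt n<\infty$. In particular, $n^{-1/4}(\log(n+1))^{-\zeta}$ is such a bound exactly when $\zeta>1/2$. For all parameters admitted by Peng, Wu, and Fan, constant or not, the worst-case number of iterations needed in $\ell^2$ to reach a small residual $\eta$ from initial distance $D$ has order $M^2(D/\eta)^4$.

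## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We are given bifunctions $F_1,\dots,F_M:C\times C\to\mathbb R$ satisfying conditions (A1)–(A4) of Section 2, a monotone $k$-Lipschitz mapping $A:C\to H$, and a nonexpansive mapping $S:C\to C$. The problem is to find $x\in C$ such that

$$Sx=x,\qquad \langle Ax,y-x\rangle\ge0,\qquad F_i(x,y)\ge0,\qquad \forall y\in C,\ i=1,\dots,M.\tag{1.1}$$

Its solution set $\Omega$ is closed and convex, and we assume that it is nonempty. For background on equilibrium problems and their systems, see Blum and Oettli [1] and Combettes and Hirstoaga [2].

In 2008, Takahashi, Takeuchi, and Kubota [3] introduced the shrinking projection method, a relative of the method of Haugazeau [4]. From $x_0\in H$, $C_1=C$, and $x_1=P_Cx_0$, it computes

$$C_{n+1}=\{z\in C_n:\|w_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0,\tag{1.2}$$

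where $w_n=\alpha_nx_n+(1-\alpha_n)Sx_n$. Nadezhkina and Takahashi [5] had combined a related hybrid method with the extragradient step of Korpelevič [6]. For problem (1.1), Peng, Wu, and Fan [7] used (1.2) with

$$\begin{gathered}u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\qquad y_n=P_C(u_n-\lambda_nAu_n),\\ w_n=\alpha_nx_n+(1-\alpha_n)SP_C(u_n-\lambda_nAy_n),\end{gathered}\tag{1.3}$$

where $T^F_r$ is the resolvent of $F$. They proved that $x_n\to P_\Omega x_0$ if $\inf\alpha_n>0$ and

$$0\le\alpha_n\le\bar\alpha<1,\qquad 0<\underline\lambda\le\lambda_n\le\bar\lambda<1/k,\qquad r_{i,n}\ge r>0.\tag{1.4}$$

They gave no rate. We measure progress by the largest of the individual residuals,

$$R(x)=\max\Big\{\max_i\|x-T^{F_i}_rx\|,\ \|x-P_C(x-\underline\lambda Ax)\|,\ \|x-Sx\|\Big\},\tag{1.5}$$

which vanishes exactly on $\Omega$.

Rates are known for some related methods. Pang [8] proved rates for Haugazeau's method under linear regularity and showed that it can be arbitrarily slow without it. Bauschke, Deutsch, and Hundal [9] characterized arbitrarily slow norm convergence of alternating projections. Closest to our question is the work of Reich and Zalas [10] on cyclic projections. They showed that the distances to the individual sets are $o(n^{-1/4})$ for convex sets and $o(n^{-1/2})$ for subspaces, the latter exponent being optimal. A quantitative reading of the proof in [7], along the lines of [10, Lemma 3.1], gives $\sum R(x_n)^4<\infty$.

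In this paper, we show that this estimate can be improved, and we find exactly how far. Call the parameters *stationary* if $\lambda_n$ and $r_{i,n}$ do not depend on $n$; the weights $\alpha_n$ may vary. For stationary parameters satisfying (1.4), we prove that

$$\sum_{n=1}^\infty\frac1{\sqrt n}\,\min_{m\le n}R(x_m)^2\le KM\operatorname{dist}(x_0,\Omega)^2,\tag{1.6}$$

where $K$ depends only on $\bar\alpha$ and $\bar\lambda k$. Our main result is the converse. Every nonincreasing sequence $\eta_n\ge0$ with $\sum\eta_n^2/\sqrt n<\infty$ lies below $R(x_n)$, for all $n$, on a single problem in $\ell^2$. The construction also matches the dependence on $M$ and on the initial distance.

It borrows four classical devices: extending a prescribed orbit to a nonexpansive mapping, as in Genel and Lindenstrauss [11]; Browder's approximating curve [12]; sums of planes with decreasing angles, as in [9]; and projections onto slowly turning lines, as in Hundal [13].

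## 2. Preliminaries

For $x\in H$ and $z\in C$, we have $\langle x-P_Cx,z-P_Cx\rangle\le0$, and hence

$$\|z-P_Cx\|^2\le\|z-x\|^2-\|x-P_Cx\|^2.\tag{2.1}$$

The conditions imposed on a bifunction $F$ are the usual ones:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

By [1, 2], for $x\in H$ and $r>0$ there is exactly one point $z=T^F_rx\in C$ with

$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.\tag{2.2}$$

The mapping $T_r^F$ is firmly nonexpansive, and its fixed points are the solutions of the equilibrium problem for $F$. We also use the Kirszbraun–Valentine theorem [14]: every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

**Lemma 2.1.** *For $x\in C$, the numbers $\|x-T^F_rx\|$ and $\|x-P_C(x-rAx)\|$ are nondecreasing in $r$.*

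*Proof.* Let $r\le r'$, $a=T^F_rx-x$, and $a'=T^F_{r'}x-x$. By (2.2) and (A2), $\langle a'-a,a/r-a'/r'\rangle\ge0$. Therefore
$$(\|a'\|-\|a\|)(\|a\|/r-\|a'\|/r')\ge0,$$
which excludes $\|a\|>\|a'\|$. The second assertion is the case $F(z,y)=\langle Ax,y-z\rangle$ with $x$ fixed. □

Fix the parameters $\lambda,r_1,\dots,r_M$ of one iteration, subject to (1.4), and put $\tau=1-\bar\lambda^2k^2$. For $x\in C$, let $x^0=x$, $x^i=T^{F_i}_{r_i}x^{i-1}$, $u=x^M$, $y=P_C(u-\lambda Au)$, and $v=P_C(u-\lambda Ay)$. Define

$$Wx=Sv,\qquad E(x)=\sum_{i=1}^M\|x^i-x^{i-1}\|^2+\|u-y\|^2.$$

The next lemma compares two points, neither of which has to be a solution.

**Lemma 2.2.** *For all $x,x'\in C$,*

$$\|Wx-Wx'\|^2\le\|x-x'\|^2-\tau E(x)+4\sqrt{E(x)E(x')},\tag{2.3}$$

$$E(x)\le\frac{16}{\tau^2}E(x')+\frac4\tau\|x-x'\|\big(\|x-Wx\|+\|x'-Wx'\|\big),\tag{2.4}$$

$$R(x)^2\le32ME(x)+2\|x-Wx\|^2.\tag{2.5}$$

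*Proof.* For $z\in C$, (2.1) gives
$$\|v-z\|^2\le\|u-z\|^2-\|u-y\|^2-\|v-y\|^2+2\langle u-\lambda Ay-y,v-y\rangle+2\lambda\langle Ay,z-y\rangle.$$
By the definition of $y$, the first inner product is at most $\lambda k\|u-y\|\|v-y\|$. This yields the standard estimate
$$\|v-z\|^2\le\|u-z\|^2-\tau\|u-y\|^2+2\lambda\langle Ay,z-y\rangle.$$

Use primes for the points generated from $x'$. Take $z=y'$, and add the primed estimate with $z=y$. By monotonicity, the terms containing $A$ have a nonpositive sum. Now apply the identity
$$\|v-v'\|^2=\|v-y'\|^2+\|v'-y\|^2-\|y-y'\|^2-2\langle v-y,v'-y'\rangle$$
and the same identity for $u,u'$. Since $\|v-y\|\le\|u-y\|$ and $\|v'-y'\|\le\|u'-y'\|$, we obtain
$$\|v-v'\|^2\le\|u-u'\|^2-\tau\|u-y\|^2+4\|u-y\|\|u'-y'\|.$$

Let $d_i=\|x^i-x^{i-1}\|$. By firm nonexpansiveness, the $i$th resolvent decreases the squared distance between the two points by at least $d_i^2-2d_id_i'$. Summation and the Cauchy–Schwarz inequality give (2.3).

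Inequality (2.4) follows from (2.3), from $4\sqrt{EE'}\le\tau E/2+8E'/\tau$, and from
$$\|x-x'\|^2-\|Wx-Wx'\|^2\le2\langle x-x',(x-Wx)-(x'-Wx')\rangle.$$

Finally, put $e=\sqrt{ME(x)}$, so that $\|x-x^i\|\le e$ for all $i$. Then
$$\begin{gathered}\|x-T^{F_i}_{r_i}x\|\le\|x-x^i\|+\|x^{i-1}-x\|\le2e,\\ \|x-P_C(x-\lambda Ax)\|\le\|x-y\|+2\|x-u\|\le4e,\\ \|x-Sx\|\le\|x-Wx\|+\|v-x\|\le\|x-Wx\|+3e.\end{gathered}$$
Lemma 2.1 now gives (2.5). □

## 3. Main Results

Let $W_n$ be the mapping $W$ of the $n$th iteration, and put
$$g_n=W_nx_n-x_n,\qquad\theta_n=\tfrac12(1-\alpha_n),\qquad\theta=\tfrac12(1-\bar\alpha).$$
Then (1.2) reads $C_{n+1}=C_n\cap H_n$, where

$$H_n=\{z\in H:\langle g_n,z-x_n\rangle\ge\theta_n\|g_n\|^2\}.\tag{3.1}$$

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.2)–(1.3) under (1.4), and let $\operatorname{dist}(x_0,\Omega)\le D$. There is a constant $K$, depending only on $\bar\alpha$ and $\bar\lambda k$, such that:*

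*(a) $\sum_nR(x_n)^4\le KM^2D^4$;*

*(b) if the parameters are stationary, then $\sum_nn^{-1/2}\min_{m\le n}R(x_m)^2\le KMD^2$.*

*Proof.* By (2.3), $\|W_nx_n-z\|\le\|x_n-z\|$ for $z\in\Omega$, so $\Omega\subset C_n$ for all $n$. From (2.1) and (3.1), we obtain $\|x_n-x_0\|\le D$, $\|x_n-P_\Omega x_0\|\le D$, and

$$\theta^2\|g_m\|^2\le\|x_n-x_m\|^2\le\|x_n-x_0\|^2-\|x_m-x_0\|^2,\qquad m<n.\tag{3.2}$$

Also $\|g_n\|\le2D$. Taking $x'=P_\Omega x_0$ in (2.4), and then using (2.5), gives

$$E(x_n)\le4\tau^{-1}D\|g_n\|,\qquad R(x_n)^2\le132\,\tau^{-1}MD\|g_n\|.\tag{3.3}$$

Since $\sum\|g_n\|^2\le D^2/\theta^2$ by (3.2), this proves (a).

In case (b), $W$ and $E$ do not depend on $n$. For $j\ge0$, put
$$d_j=\|x_{4^{j+1}}-x_0\|^2-\|x_{4^j}-x_0\|^2,$$
so that $\sum d_j\le D^2$. By (3.2), some $n_j\in[4^j,4^{j+1})$ satisfies $\|g_{n_j}\|\le2^{-j}\sqrt{d_j}/\theta$. The numbers $X_j=2^jE(x_{n_j})$ are bounded, by (3.3).

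Choose an integer $l$ with $2^l\ge32/\tau^2$. Applying (2.4) and (3.2) to $x_{n_j}$ and $x_{n_{j+l}}$, we get
$$X_j\le\tfrac12X_{j+l}+\frac8{\tau\theta}(d_j+\dots+d_{j+l}).$$
Iterate this inequality, use boundedness, and sum over $j$. The result is
$$\sum_jX_j\le\frac{16(l+1)}{\tau\theta}D^2.$$

By (2.5), $\sum_j2^jR(x_{n_j})^2$ is therefore at most a constant times $MD^2$. The terms of the series in (b) with $4^{j+1}\le n<4^{j+2}$ add up to at most $6\cdot2^jR(x_{n_j})^2$. Its first three terms are bounded by (3.3). □

Each residual in (1.5) is $3$-Lipschitz, so we also have $R(x_1)\le3D$. Up to constants, this bound and (b) are the only restrictions on a nonincreasing lower bound for the residuals.

**Theorem 3.2.** *For every $\bar\alpha\in[0,1)$ there is $c\in(0,1/2]$ with the following property. Let $M\ge1$ and $D>0$, and let parameter sequences satisfying (1.4) be given, stationary or not. Let $\eta_n\ge0$ be nonincreasing, with*

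$$\eta_1\le cD,\qquad\sum_{n=1}^\infty\frac{\eta_n^2}{\sqrt n}\le cMD^2.\tag{3.4}$$

*Then there are a problem (1.1) in $H=\ell^2$, with $A=0$ and $\Omega\ne\emptyset$, and a point $x_0$ with $\operatorname{dist}(x_0,\Omega)\le D$, such that the iterates (1.2)–(1.3) satisfy $R(x_n)\ge\eta_n$ for all $n\geq1$.*

The plan is to make the iterates follow a curve $\gamma(\Lambda)$ so slowly that $\Lambda=O(\sqrt n)$. They advance in rounds. Each round takes place in a fixed hyperplane, where a long stretch of short displacements is followed by a gradual turn toward the normal of the next hyperplane. Auxiliary nonnegative coordinates absorb nearly all the depth of the cuts along the way.

*Proof.* Dilating the space by a factor, and multiplying the bifunctions by its square, dilates the iterates and residuals by that factor. We may therefore take $D=\sqrt2$. Let $x_0=0$, and label an orthonormal basis of $H$ as
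$$\mathbf c_j\ (j\ge0),\qquad\mathbf d_j\ (j\ge1),\qquad\mathbf f_p\ (p\ge1),\qquad\mathbf e_n\ (n\ge1).$$

We use a number $\varepsilon>0$, sufficiently small in terms of $\bar\alpha$, and put $L=256\,\varepsilon^{-20}$. The constants implicit in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $\bar\alpha$ and **not on $\varepsilon$**. In Steps 1–6, $\{h_j\}_{j\ge1}$ is any positive sequence with

$$\sum_jh_j^2\le1,\qquad h_1\ge\tfrac14,\qquad2^{-1/4}\le h_{j+1}/h_j\le2^{1/4}.\tag{3.5}$$

*Step 1. We define the curve.* Let $\psi(t)=\min\{2t/(1+t),1\}$. For $\Lambda\ge L$, put
$$\gamma=\gamma(\Lambda)=\mathbf c_0+\sum_{i\ge1}h_i\,\psi\Big(\frac\Lambda{2^iL}\Big)\mathbf c_i,\qquad x^*=\mathbf c_0+\sum_{i\ge1}h_i\mathbf c_i.$$
Let $j$ satisfy $2^{j-1}L\le\Lambda<2^jL$. Put $\delta=h_j$, and let $\gamma^+$ be the component of $\gamma$ along $\mathbf c_j,\mathbf c_{j+1},\dots$. The other coordinates of $\gamma$ agree with those of $x^*$. We also use the seminorm
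$$|x|_*^2=\sum_{i\ge1}\frac{\langle x,\mathbf c_i\rangle^2}{2^iL}.$$

Let primes refer to a value $\Lambda'>\Lambda$, and put $\kappa=1-\Lambda/\Lambda'$. Since $\psi$ is nondecreasing and $\psi(t)/t$ is nonincreasing, we have, coordinatewise,

$$0\le\gamma'-\gamma\le\kappa\gamma',\qquad0\le\frac\gamma\Lambda-\frac{\gamma'}{\Lambda'}\le\frac{\kappa\gamma}\Lambda.\tag{3.6}$$

Moreover,

$$\|\gamma^+\|\asymp\delta,\qquad\langle\gamma,\gamma'-\gamma\rangle\asymp\kappa\delta^2,\tag{3.7}$$

$$\Delta:=\Big\langle\frac\gamma\Lambda-\frac{\gamma'}{\Lambda'},\gamma'-\gamma\Big\rangle\ge|\gamma'-\gamma|_*^2\gtrsim\frac{\kappa^2\delta^2}\Lambda.\tag{3.8}$$

Indeed, for $i\ge j$, the $i$th coordinates of $\gamma$ and $\gamma'-\gamma$ are at most $2^{1+j-i}h_i$ and $\kappa h_i$, respectively, and $h_i^2\le2^{(i-j)/2}\delta^2$. This gives the upper bounds in (3.7).

For $i=j+1$, the argument of $\psi$ lies in $[1/4,1/2)$, and the slope of $\psi$ on $[0,1]$ is at least $1/2$. So these two coordinates are at least $2h_{j+1}/5$ and $\kappa h_{j+1}/8$. This gives the lower bounds in (3.7) and the last bound in (3.8). The first inequality in (3.8) holds term by term, because $\psi(t)+\psi(t)/t$ is nonincreasing.

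From (3.5), we also have

$$\delta\le1,\qquad\delta^2\sqrt\Lambda\ge\sqrt L/16=\varepsilon^{-10},\qquad\delta'/\sqrt{\Lambda'}\le2\delta/\sqrt\Lambda.\tag{3.9}$$

*Step 2. We attach segments to the curve.* Define $\Lambda_1=L$ and $\Lambda_{p+1}=\Lambda_p+\varepsilon\delta_p^{-2}$, where $\delta_p$ and $\gamma_p$ correspond to $\Lambda_p$. Then $\Lambda_p\to\infty$. We call $p$ a *round*, and omit this subscript when the round is fixed. Put
$$\beta=\frac\varepsilon{\sqrt\Lambda},\qquad\ell=\frac{\varepsilon\beta}\delta,\qquad s=\ell\Lambda.$$
By (3.9),

$$\max\Big\{\frac\beta\delta,\ \frac\ell\delta,\ \frac1{s\delta^2},\ \frac1{\delta^2\Lambda},\ \frac1{\delta\beta\Lambda}\Big\}\le\varepsilon^8.\tag{3.10}$$

Define
$$\Gamma=\gamma+\beta\mathbf f_p,\qquad U=\gamma^+-\delta\mathbf f_p-(\|\gamma^+\|^2-\delta\beta)\mathbf c_0,\qquad Z(t)=\Gamma+t\ell U.$$
Then $U\perp\Gamma$, $\|\Gamma\|\asymp1$, $\|U\|\asymp\delta$, and $\|\gamma^+\|^2-\delta\beta>0$.

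Let primes now refer to a round $q\ne p$, earlier or later. Let $z=Z_p(t)$ and $z'=Z_q(t')$, with $t,t'\in[0,4]$. Direct calculation gives

$$\langle U,\Gamma'\rangle=\langle\gamma^+,\gamma'-\gamma\rangle+\delta\beta,\qquad\langle U,U'\rangle\ge0.\tag{3.11}$$

We have $\langle\gamma-\gamma^+,\gamma'-\gamma\rangle\le0$ and $\ell\|U\|^2\lesssim\varepsilon\delta\beta$. Hence

$$\langle U,z'-z\rangle\ge\langle\gamma,\gamma'-\gamma\rangle+\delta\beta/2.\tag{3.12}$$

Next,
$$\langle\Gamma,z'-z\rangle=\langle\gamma,\gamma'-\gamma\rangle-\beta^2+t'\ell'\langle U',\Gamma\rangle.$$
Apply (3.11) with the rounds exchanged. If $q<p$, the last term is nonnegative. If $q>p$, it is at least $-4\ell'\kappa\|\gamma'^+\|^2$ by (3.6), and $\ell'\delta'^2\le2\varepsilon\delta\beta$ by (3.9). Thus

$$\langle\Gamma,z'-z\rangle\ge\langle\gamma,\gamma'-\gamma\rangle-\beta^2-\begin{cases}0,&q<p,\\O(\varepsilon\kappa\delta\beta),&q>p.\end{cases}\tag{3.13}$$

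For $q=p+1$, we have $\Lambda'\le2\Lambda$ and $\varepsilon/(2\Lambda)\le\kappa\delta^2\le\varepsilon/\Lambda$. Consequently, $\beta^2\le2\varepsilon\kappa\delta^2$ for every $q>p$, and (3.7) and (3.13) give

$$\langle\Gamma,z'-z\rangle=\langle\Gamma,z'-\Gamma\rangle\gtrsim\kappa\delta^2,\qquad q>p.\tag{3.14}$$

Finally, $\gamma_{p+1}\le2\gamma_p$ coordinatewise, so (3.7) and (3.11) give

$$0\le\ell\langle\Gamma_{p+1},U\rangle\lesssim\varepsilon/\Lambda,\qquad|\langle\Gamma_{p+1},\Gamma_{p+1}-z\rangle|\lesssim\varepsilon/\Lambda.\tag{3.15}$$

*Step 3. We define the intended iterates and displacements.* The positive integers will be divided into consecutive finite blocks, one for each round. For $n$ in round $p$, we take

$$x_n=z_n+\rho_n\mathbf e_n,\qquad z_n=Z_p(t_n),\qquad g_n=G_n-\nu_n\mathbf e_n+\sigma_n\mathbf e_{n+1},$$

where $0\le\nu_n\le\rho_n$, $\sigma_n\ge0$, and $G_n$ has no $\mathbf e$-components. We require $x_{n+1}$ to lie on the boundary of the half-space (3.1), that is,

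$$\langle G_n,z_{n+1}-z_n\rangle+\sigma_n\rho_{n+1}+\nu_n\rho_n=\theta_n\big(\|G_n\|^2+\sigma_n^2+\nu_n^2\big).\tag{3.16}$$

Each round starts with $t_n=\rho_n=0$. Its *last* index is the first one with $t_n\ge3-\varepsilon$.

Let $\varphi$ be affine on $[0,2]$ and on $[2,3]$, with $\varphi(0)=0$, $\varphi(2)=\delta/2$, and $\varphi(3)=1$. Its slopes lie in $[\delta/4,1]$. Put
$$G(t)=\frac{(1-\varphi(t))U+\varphi(t)\Gamma}\Lambda,\qquad a_n=\frac{\delta+\varphi(t_n)}\Lambda,\qquad Q=\frac{\ell\|U\|^2}\Lambda\asymp\frac{s\delta^2}{\Lambda^2}.$$

For the last index, set $G_n=\Gamma_{p+1}/\Lambda_{p+1}$ and $\chi_n=\sigma_n=0$. For every other index, set $G_n=G(t_n)$, $\chi_n=1-\varphi(t_n)\ge\varepsilon/2$, and
$$\sigma_n=\begin{cases}0,&t_n<1,\\\chi_na_n/(\varepsilon s),&t_n\ge1,\end{cases}\qquad\mu_n=\frac{st_{n+1}}{\chi_n},\qquad\rho_{n+1}=\mu_n\sigma_n.$$

In all cases, $\|G_n\|\asymp a_n$ and $\sigma_n\le\varepsilon^7a_n$. If $n$ is not last, then $\langle G_n,\ell U\rangle=\chi_nQ$. If in addition $t_n\ge1$, then

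$$\rho_{n+1}=\frac{t_{n+1}a_n}\varepsilon,\qquad\sigma_n\rho_{n+1}=\frac{\chi_nt_{n+1}a_n^2}{\varepsilon^2s}\le\varepsilon^6t_{n+1}a_n^2.\tag{3.17}$$

It remains to choose $t_{n+1}$ and $\nu_n$.

Call $n$ *free* if $\rho_n=0$. For such an index, set $\nu_n=0$ and solve (3.16), which is linear in $t_{n+1}$. While $t_n\le2$, we have $\chi_n\ge1/2$ and $Q\asymp sa_n^2$, so $t_{n+1}-t_n\asymp1/s$. The free indices therefore end with the first one satisfying $t_n\ge1$, and at that index $t_{n+1}\le3/2$.

All remaining indices of the round have $\rho_n>0$. If such an index is not last, set

$$t_{n+1}-t_n=\frac{3a_n^2}{\varepsilon^2sQ}\asymp\frac{(\delta+\varphi(t_n))^2}{\varepsilon^6\Lambda}.\tag{3.18}$$

These increments are bounded below within the round, so the round is finite. By (3.10), they are at most $\min\{\varepsilon,\delta+\varphi(t_n)\}$. Hence $t_n\le3$ throughout, and $a_n\le a_{n+1}\le2a_n$ within the round.

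For every nonfree index, (3.17) gives $\rho_n\ge a_n/(2\varepsilon)$. The first two terms of (3.16) are $O(\varepsilon a_n^2)$, by (3.17) and (3.18), or by (3.15) for the last index. Thus the left side of (3.16) is smaller than the right side at $\nu_n=0$. It is larger at $\nu_n=\rho_n$, since $\theta_n\le1/2$. Choose a solution $\nu_n$ between these values. It satisfies $\nu_n\rho_n\gtrsim a_n^2$.

For later use, put $\pi_n=\rho_n^2-(\rho_n-\nu_n)^2-\sigma_n^2$. Since $\pi_n\ge\nu_n\rho_n-\sigma_n^2$,

$$\pi_n\gtrsim a_n^2\quad(n\text{ nonfree}),\qquad|\pi_n|\lesssim\frac{\delta^2}{\varepsilon^2s^2\Lambda^2}\quad(n\text{ free}).\tag{3.19}$$

By (3.18), the number $N_p$ of indices in round $p$ satisfies $N_p\gtrsim\varepsilon^6\Lambda/\delta^2$, because $t_n$ must cross $[3/2,2]$. On the other hand, $\Lambda_{p+1}^2-\Lambda_p^2\le3\varepsilon\Lambda/\delta^2\le L^2N_p$. Summing over the preceding rounds, we obtain

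$$\Lambda_p\le L\sqrt n\qquad\text{for every }n\text{ in round }p.\tag{3.20}$$

The definitions also show that $x_n\to x^*$ and $g_n\to0$.

*Step 4. We show that these points obey the projection rule.* Let
$$C=\{x:\langle\Gamma_1,x-\Gamma_1\rangle\ge0,\ \langle x,\mathbf e_n\rangle\ge0\ \text{for all }n\},$$
and let $C_1=C$ and $C_{n+1}=C_n\cap H_n$. By (3.14), every $x_n$ belongs to $C$.

We claim that $x_m\in H_n$ for $m>n$. The case $m=n+1$ is (3.16). For $m\ge n+2$, we need
$$\langle G_n,z_m-z_{n+1}\rangle\ge\sigma_n\rho_{n+1}.$$
There are three cases.

- If $n$ is last in round $p$, the right side is zero. The left side vanishes in round $p+1$ and is positive afterward, by (3.14).
- If $m$ and $n$ belong to the same round, the left side is at least $\chi_nQ(t_{n+2}-t_{n+1})>0$. When $\sigma_n>0$, the index $n+1$ is nonfree, and (3.17) and (3.18) give the claim.
- Otherwise, (3.12) and (3.14) bound the left side below by $\chi_n\delta\beta/(2\Lambda)$. This suffices, by (3.10) and (3.17).

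We now prove by induction that $x_n=P_{C_n}0$. This is clear for $x_1=\Gamma_1$. We have
$$x_{n+1}=\begin{cases}\Lambda_{p+1}(g_n+\nu_n\mathbf e_n),&n\text{ last},\\\mu_n(g_n+\nu_n\mathbf e_n)+\big(1-\mu_n\varphi(t_n)/\Lambda\big)\Gamma,&\text{otherwise}.\end{cases}$$
All coefficients are nonnegative, since $\mu_n\le6s/\varepsilon\le\Lambda$.

Let $x\in C_{n+1}$. Both $g_n$ and $\mathbf e_n$ have nonnegative inner product with $x-x_{n+1}$. Also $\langle\Gamma,x-x_{n+1}\rangle=\langle\Gamma,x-\Gamma\rangle\ge0$, because $\Gamma$ is the first point of the round and, by induction, the projection of $0$ onto a set containing $C_{n+1}$. Thus $\langle x_{n+1},x-x_{n+1}\rangle\ge0$, as required.

*Step 5. We show that, for $m<n$,*

$$\|(x_n+g_n)-(x_m+g_m)\|^2\le\|x_n-x_m\|^2-\tfrac14|x_n-x_m|_*^2.\tag{3.21}$$

The $\mathbf e$-components of $x_n+g_n$ and $x_m+g_m$ have nonnegative inner product. Their squared distance is therefore at most $\rho_m^2+\rho_n^2-\pi_m-\pi_n$, and it suffices to prove

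$$\|G_n-G_m\|^2+\tfrac14|z_n-z_m|_*^2\le2\langle G_m-G_n,z_n-z_m\rangle+\pi_m+\pi_n.\tag{3.22}$$

*Case 1: different rounds.* Write $b_p=\gamma_p/\Lambda_p$, and let $\Delta$ be the quantity (3.8) for the two rounds. Let $i\in\{m,n\}$ lie in round $p$, and let $z'$ be the other of the points $z_m,z_n$, lying in round $q$. We claim that

$$\langle G_i,z'-z_i\rangle\ge\langle b_p,\gamma_q-\gamma_p\rangle+\frac{\chi_i\delta\beta}{2\Lambda}-O(\varepsilon\Lambda^{-2}+\varepsilon\Delta).\tag{3.23}$$

If $i$ is not last, this follows from (3.12) and (3.13), since for $q>p$,
$$\kappa\delta\beta/\Lambda\le(\kappa^2\delta^2+\beta^2)/\Lambda\lesssim\Delta+\Lambda^{-2}.$$

If $i$ is last, use (3.15) to replace $z_i$ by $\Gamma_{p+1}$, and apply (3.13) to round $p+1$; for $q=p+1$, use orthogonality instead. By (3.9), the errors are of the same order as before. This gives (3.23) with main term $\langle b_{p+1},\gamma_q-\gamma_{p+1}\rangle$. The desired main term exceeds this one by
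$$\langle b_p-b_{p+1},\gamma_q-\gamma_p\rangle+\langle b_{p+1},\gamma_{p+1}-\gamma_p\rangle.$$
By (3.6), $0\le b_p-b_{p+1}\le\varepsilon\gamma_p/(\delta\Lambda)^2$. So the first term is nonpositive for $q<p$, and is $O(\varepsilon\Lambda^{-2})$ for $q>p$ by (3.7). The second is $O(\varepsilon\Lambda^{-2})$ by (3.7) as well. This proves (3.23).

The definitions and (3.10) give
$$\|G_i-b_p\|\lesssim(\chi_i+\varepsilon)/\Lambda,\qquad|z_i-\gamma_p|_*^2\lesssim\ell^2\delta^2/\Lambda=\varepsilon^4\Lambda^{-2}.$$
By (3.6), (3.8), and (3.10), $\|b_p-b_q\|^2\lesssim\varepsilon\Delta$. Hence the left side of (3.22) is at most
$$\big(\tfrac34+O(\varepsilon)\big)\Delta+\sum_{i\in\{m,n\}}O\big((\chi_i+\varepsilon)\Lambda^{-2}\big),$$
where each summand uses the round of $i$.

The main terms in the two instances of (3.23) add up to $\Delta$. It therefore remains to check, for any fixed constant $K_0$ and small $\varepsilon$, that
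$$\chi_i\delta\beta/\Lambda+\pi_i\ge K_0(\chi_i+\varepsilon)\Lambda^{-2}.$$
By (3.10), $\delta\beta/\Lambda\ge\varepsilon^{-8}\Lambda^{-2}$. If $\chi_i\ge1/2$, this suffices, since $\pi_i\ge-\Lambda^{-2}$. If $\chi_i<1/2$, then $i$ is nonfree and $a_i\ge1/(2\Lambda)$. Thus $\pi_i\gtrsim\Lambda^{-2}$, and the inequality holds again.

*Case 2: the same round.* Put
$$\Theta=\langle G(t_m)-G(t_n),z_n-z_m\rangle=Q(t_n-t_m)\big(\varphi(t_n)-\varphi(t_m)\big).$$
The bounds on the slopes of $\varphi$ give
$$\|G(t_n)-G(t_m)\|^2\lesssim\frac\Theta{s\delta^2},\qquad|z_n-z_m|_*^2\le\ell Q(t_n-t_m)^2\le\frac{4\ell}\delta\Theta.$$
Both quantities are $O(\varepsilon^8\Theta)$. If $n$ is not last, it thus suffices to show that $\Theta+\pi_m+\pi_n\ge0$.

For nonfree $n$, this follows from (3.19), because $a_n\ge\delta/\Lambda$. For free $n$, the index $m$ is also free, so $t_n-t_m\gtrsim1/s$ and $\Theta\gtrsim\delta^3/(s\Lambda^2)$. By (3.10) and (3.19), $|\pi_m|+|\pi_n|\lesssim\varepsilon^6\Theta$.

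If $n$ is last, then $\|G_n-G(t_n)\|\lesssim\varepsilon/\Lambda$, and (3.15) gives
$$\langle G_n-G(t_n),z_n-z_m\rangle\le\langle G_n,z_n-z_m\rangle\lesssim\varepsilon\Lambda^{-2}.$$
These additional errors are absorbed by $\pi_m+\pi_n\gtrsim\Lambda^{-2}$. This completes the proof of (3.21).

*Step 6. We define the problem.* Let
$$\omega_j=\min\{1/M,\ (4M2^jL)^{-1/2}\}.$$
For $1\le i\le M$, let $V_i$ be the closed affine subspace of all $x$ such that, for every $j\ge1$, the component of $x-x^*$ in the plane of $\mathbf c_j,\mathbf d_j$ is a multiple of $\cos(i\omega_j)\mathbf c_j+\sin(i\omega_j)\mathbf d_j$. Put
$$F_i(x,y)=\tfrac1r\big(\operatorname{dist}(y,V_i)-\operatorname{dist}(x,V_i)\big).$$

These bifunctions satisfy (A1)–(A4). For $z=P_{V_i}x$, we have $\langle y-z,x-z\rangle\le\|x-z\|\operatorname{dist}(y,V_i)$. So (2.2) gives

$$T^{F_i}_{r'}x=P_{V_i}x\qquad\text{if }r'\ge r,\quad P_{V_i}x\in C,\quad\operatorname{dist}(x,V_i)\le1.\tag{3.24}$$

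Fix $n$ in round $p$, and let $\xi_j=\langle x_n-x^*,\mathbf c_j\rangle$, so that $-h_j\le\xi_j\le3\ell h_j$. In the $j$th plane, $P_{V_i}\cdots P_{V_1}x_n-x^*$ has the component
$$\xi_j\cos^i\omega_j\,\big(\cos(i\omega_j)\mathbf c_j+\sin(i\omega_j)\mathbf d_j\big).$$
All the distances needed in (3.24) are at most $(\sum\xi_j^2)^{1/2}\le1$.

We check that the points $P_{V_i}\cdots P_{V_1}x_n$ and $P_{V_M}x_n$ belong to $C$. Each is obtained from $x_n$ by multiplying the numbers $\xi_j$ by factors in $[0,1]$ and changing the $\mathbf d$-coordinates.

- If $\Lambda_p\le3L/2$, then all $\xi_j\le0$, because $\psi(3/4)=6/7$. So $\langle\Gamma_1,\cdot\rangle$ does not decrease.
- If $\Lambda_p>3L/2$, it decreases by at most $3\ell$, whereas $\langle\Gamma_1,x_n-\Gamma_1\rangle\gtrsim1$ by (3.14).

Thus the resolvents in (1.3) send $x_n$ to $u_n=P_{V_M}\cdots P_{V_1}x_n$. Since $1-\cos^{2M}\omega_j\le M\omega_j^2\le1/(4\cdot2^jL)$,
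$$\|u_n-u_m\|^2\ge\|x_n-x_m\|^2-\tfrac14|x_n-x_m|_*^2.$$
By (3.21), the assignment $u_n\mapsto x_n+g_n$ is well defined and nonexpansive.

Its values lie in $C$. Their $\mathbf e$-coordinates are nonnegative, and $z_n+G_n$ is a point $Z_p(t)$ with $t\in[0,4]$ plus a nonnegative multiple of $\Gamma_p$ or $\Gamma_{p+1}$. The remaining constraint therefore follows from (3.14), or from $U_1\perp\Gamma_1$ if $p=1$.

Extend this assignment nonexpansively to $H$, compose with $P_C$, and let $S$ be the restriction to $C$. Take $A=0$. Then $W_nx_n=x_n+g_n$, and Step 4 shows that (1.2)–(1.3) generates exactly our sequence.

Since $u_n\to x^*$ and $Su_n\to x^*$, we have $x^*\in C$ and $Sx^*=x^*$. The point $x^*$ also lies in every $V_i$. Hence $x^*\in\Omega$, and $\|x^*\|\le\sqrt2$.

*Step 7. We choose $\{h_j\}$.* If $n\le4^{j-1}$, then (3.20) gives
$$\langle x_n,\mathbf c_j\rangle\le(1+3\ell)\psi(1/2)h_j\le\tfrac34h_j.$$
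By (3.24),

$$R(x_n)\ge\operatorname{dist}(x_n,V_M)\ge\frac{h_j}4\sin(M\omega_j)\ge\frac{h_j}{16\sqrt L}\min\Big\{1,\sqrt{M/2^j}\Big\}.\tag{3.25}$$

Let $J\ge2$ be the least integer with $2^J\ge M$, so that $2^J\le4M$. Define
$$\bar h_1=\tfrac14,\qquad\bar h_J=32\sqrt L\,\eta_1,\qquad\bar h_j=16\sqrt{2^jL/M}\;\eta_{4^{j-2}}\quad(j>J),$$
and let all other $\bar h_j$ be zero. By monotonicity,
$$\sum_{i\ge1}2^i\eta_{4^i}^2\le\frac43\sum_n\frac{\eta_n^2}{\sqrt n}.$$
Hence (3.4) gives $\sum\bar h_j^2\le1/6$ if $c$ is small in terms of $L$, which depends only on $\bar\alpha$.

Now put $h_j^2=\sum_{i\ge1}2^{-|i-j|/2}\bar h_i^2$. Then $h_j\ge\bar h_j$, and (3.5) holds because $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. Apply (3.25) with $j=J$ if $n\le4^{J-1}$, and otherwise with the $j>J$ for which $4^{j-2}<n\le4^{j-1}$. In both cases, $R(x_n)\ge\eta_n$. □

The two theorems give the following characterizations.

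**Corollary 3.3.** *Fix $M\ge1$ and stationary parameters satisfying (1.4). For a nonincreasing sequence $\eta_n\ge0$, the following are equivalent:*

*(i) some solvable problem (1.1) in $\ell^2$ and some $x_0$ give $R(x_n)\ge\eta_n$ for all $n$;*

*(ii) $\sum_n\eta_n^2/\sqrt n<\infty$.*

*For $\eta_n=n^{-1/4}(\log(n+1))^{-\zeta}$ with $\zeta\ge0$, they hold if and only if $\zeta>1/2$.*

*Proof.* Under (i), $\min_{m\le n}R(x_m)\ge\eta_n$, so Theorem 3.1(b) gives (ii). Under (ii), apply Theorem 3.2 with $D$ sufficiently large. The last assertion follows from the integral test. □

**Corollary 3.4.** *Fix any parameter sequences satisfying (1.4), and let $0<\eta\le cD$. Let $N$ be the supremum of $\min\{n:R(x_n)<\eta\}$ over all problems (1.1) in $\ell^2$ and all $x_0$ with $\operatorname{dist}(x_0,\Omega)\le D$. With the constants of Theorems 3.1 and 3.2,*
$$\frac{c^2}4\,M^2\Big(\frac D\eta\Big)^4\le N\le1+KM^2\Big(\frac D\eta\Big)^4.$$

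*Proof.* The upper bound follows from Theorem 3.1(a). For the lower bound, apply Theorem 3.2 with $\eta_n=\eta$ for $n\le c^2M^2D^4/(4\eta^4)$ and $\eta_n=0$ afterward. □

*Remark 3.5.* Theorem 3.1(a) alone excludes only $\zeta\le1/4$ in Corollary 3.3. The range $1/4<\zeta\le1/2$ is excluded by comparing two iterates through (2.4), and this is the only place where stationarity is used. We do not know whether Theorem 3.1(b) remains true when $\lambda_n$ and $r_{i,n}$ vary. The examples of Theorem 3.2 are infinite-dimensional and depend on the prescribed weights $\{\alpha_n\}$.
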